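# Heavy tails, slow averaging: Exponential lower bounds for multiscale samplers with Student's t noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale diffusion samplers replace the score by a time average along a fast process that targets the denoising posterior. Cordero-Encinar, Duncan, Reich and Akyildiz proved that this averaging is valid for Gaussian noise and smooth, strongly log-concave targets. They left the case of Student's t noise open. We show that any extension to that case has a cost exponential in the dimension $d$.

Fix the degrees of freedom and the noise level. Over Gaussian targets of condition number at most $K$ and all positions of the slow variable, the worst relaxation time of the fast process is $e^{d\Phi(K)+o(d)}$. The exponent $\Phi$ is explicit and is positive exactly when $K>2$. Over all smooth, strongly log-concave targets, the exponent has order $\min\{(K-1)^2,\log K\}$.

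The obstruction is reached from the sampler's standard initialisation. For each fixed initial noise level, we construct targets with $K$ arbitrarily close to one on which the continuous-time sampler and its averaged limit have asymptotically singular laws at a fixed early time. This holds for every scale separation $\varepsilon\in[e^{-cd},c]$. These results cover both the Langevin fast process and the modified Itô diffusion proposed for heavy tails.

## 1 Introduction

Training-free diffusion samplers need the score of a noised target, which is an expectation under a denoising posterior. It is usually estimated by an inner Markov chain (Huang et al., 2024; Grenioux et al., 2024). Cordero-Encinar et al. (2025a), henceforth CDRA, instead evolve one auxiliary particle alongside the sample, on a clock that is faster by a factor $1/\varepsilon$. Their Theorem 4.1 shows that the slow process converges to the exact-score dynamics as $\varepsilon\to0$, from any initial condition. It assumes Gaussian noise and a smooth, strongly log-concave target.

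CDRA also propose Student's t noise, together with a fast diffusion designed for heavy tails. They leave its analysis open and identify exponential ergodicity of the fast process as the missing ingredient (their Appendix C.2).

We determine what this ingredient costs. Under their assumption on the target, the fast process is exponentially ergodic, uniformly in the slow variable. Its rate, however, can be exponentially small in $d$. Student's t noise has a hidden scale, and the posterior can have two competing explanations for that scale, separated by a barrier of height proportional to $d$.

Our contributions, for fixed degrees of freedom and noise level, are the following.

- We reduce the relaxation time of the fast process to the shape of a function of one variable (Section 3).
- We find the exact worst-case exponent for Gaussian targets, and its order for all smooth, strongly log-concave targets. We also prove an exponential lower bound for anisotropic Student's t targets (Section 4.1).
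- We construct nearly isotropic, strongly log-concave targets on which the averaging error stays of order $\sqrt d$ until $\varepsilon$ is exponentially small. With Gaussian noise, the error on the same targets is $O(\varepsilon^{1/4}\sqrt d)$ (Section 4.2).

## 2 Background and related work

### 2.1 Heavy-tailed multiscale dynamics

Let $\pi\propto e^{-V_\pi}$ be a probability density on $\mathbb R^d$. Let the noise be a standard multivariate Student's t distribution with $\alpha>0$ degrees of freedom, and put $n=\alpha+d$. At level $\lambda\in(0,1)$ of the diffusion path, the denoising posterior is

$$\rho_x(y)\propto U_x(y)^{-n},\qquad U_x(y)=\Big(1+\frac{|y-x|^2}{\alpha(1-\lambda)}\Big)^{1/2}\pi(y/\sqrt\lambda)^{-1/n}.$$

Using an unnormalised $\pi$ here amounts to changing $\varepsilon$ below.

In the first stage of CDRA's sampler MultALMC, the slow variable feels the force

$$\mathsf F(x,y)=\frac{n(y-x)}{\alpha(1-\lambda)+|y-x|^2}.$$

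It follows either overdamped dynamics or underdamped dynamics with mass $m>0$ and friction $\Gamma>0$:

$$dX=\mathsf F\,dt+\sqrt2\,dB,\qquad\text{or}\qquad dX=\tfrac Pm\,dt,\quad dP=\big(\mathsf F-\tfrac\Gamma mP\big)dt+\sqrt{2\Gamma}\,dB.\tag{1}$$

The fast variable follows either Langevin dynamics or the modified Itô diffusion:

$$dY=\tfrac1\varepsilon\nabla\log\rho_X(Y)\,dt+\sqrt{\tfrac2\varepsilon}\,d\tilde B,\qquad\text{or}\qquad dY=-\tfrac{n-1}\varepsilon\nabla U_X(Y)\,dt+\sqrt{\tfrac{2U_X(Y)}\varepsilon}\,d\tilde B.\tag{2}$$

The level is $\lambda=\max\{\lambda_{\kappa t},\lambda_\delta\}$, for a schedule $(\lambda_t)$, a speed $\kappa\in(0,1)$ and a floor $\lambda_\delta\in(0,1)$. We write $X^\varepsilon$ for the slow process. The averaged process $\bar X$ solves (1) with the same initial condition and Brownian motion, and with $\mathsf F$ replaced by its mean under $\rho_x$.

### 2.2 The frozen process

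We use the same assumption on the target as CDRA.

**A1.** The potential $V_\pi$ is $M_\pi$-strongly convex and $\nabla V_\pi$ is $L_\pi$-Lipschitz. We call $K=L_\pi/M_\pi$ the condition number.

Freeze $x$ and $\lambda$, and measure lengths in units of $\sqrt{\lambda/M_\pi}$. The posterior becomes

$$\rho(y)\propto e^{-V(y)}Q(y)^{-n/2},\qquad Q(y)=a+|y-x|^2,\tag{3}$$

where $a=\alpha(1-\lambda)M_\pi/\lambda$ and $e^{-V}$ is a probability density. The potential belongs to the class $\mathcal F_K$ of 1-strongly convex functions with $K$-Lipschitz gradient.

Both processes in (2) are reversible for $\rho$. Their relaxation time, the inverse of the spectral gap, is

$$t_{\rm rel}(V,x)=\sup_f\frac{\operatorname{Var}_\rho f}{\int U|\nabla f|^2\,d\rho}.$$

Here $U=1$ for Langevin dynamics and $U=(Q/a)^{1/2}e^{V/n}$ for the Itô diffusion. Statements about $t_{\rm rel}$ apply to both. The parameters $\alpha$ and $a$ stay fixed as $d\to\infty$, and constants $c,C$ never depend on $d$.

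For comparison, with Gaussian noise the posterior is 1-strongly log-concave. Its Langevin relaxation time is at most one for all $d$, $K$ and $x$.

### 2.3 Related work

**Heavy-tailed diffusions.** Student's t noise was proposed for generative models by Pandey et al. (2024). Cordero-Encinar et al. (2025b) analysed annealed Langevin sampling along the resulting path, given an accurate score. The modified Itô diffusion comes from He et al. (2024), and Mijatović and Xie (2026) study the ergodicity of such diffusions on polynomial tails.

Since $\frac n2\log Q$ is $O(d)$-Lipschitz, general perturbation results (Brigati and Pedrotti, 2024) bound the relaxation time under A1 by $e^{O(d^2)}$. We know of no earlier sharp bound, or exponential lower bound, in this setting.

**Multimodal posteriors.** Conflict between a prior and a heavy-tailed likelihood is classical (O'Hagan, 1979). So is bimodality in variance-component models (Liu and Hodges, 2003), which is the closest precedent for our Gaussian example. Agrawal et al. (2026) study local modes created by isolated observations in Student's t location models. Bandeira et al. (2023) prove exponential lower bounds from free-energy barriers in other high-dimensional posteriors. Conflict alone does not explain our results: for isotropic Gaussian targets, Theorem 4.1 gives polynomial relaxation however large the outlier.

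**Methods.** We use the two-scale variance decomposition, as in Grunewald et al. (2009), and the idea that a critical depth governs the spectral gap (Holley et al., 1989). The dynamical arguments use small-noise estimates in the style of Freidlin and Wentzell (2012) and the time discretisation of Khasminskii (1968).

## 3 The hidden noise scale

Write $\beta=e^u=1/s$. The posterior (3) is the $y$-marginal of the density proportional to

$$\exp\big(-V(y)+nu/2-\beta Q(y)/2\big).\tag{4}$$

Given $u$, the variable $y$ follows the posterior for Gaussian noise of variance $s$. We write $\mathbb E_u$ for its expectation. The marginal density of $u$ is $w\propto e^{h+\alpha u/2}$, where

$$h=\log\big(e^{-V}*\mathcal N(0,sI)\big)(x)-\frac a{2s}.$$

We regard this *scale profile* as a function of $u$ or of $s$, as convenient. Its *depth* is

$$D=\sup_{u_1<u_2<u_3}\big[\min\{h(u_1),h(u_3)\}-h(u_2)\big]_+.$$

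The next two lemmas, proved in Appendix B, show that valleys of $h$ control the fast process.

**Lemma 3.1.** *If $V\in\mathcal F_K$, then for every $x$,*

$$t_{\rm rel}(V,x)\le C_{\alpha,a}\sqrt K\,d^{\alpha+3/2}e^D.$$

**Lemma 3.2.** *Consider probability densities $e^{-V}$ and points $x$, indexed by $d$, with $V(y)\le C(d+|y-x|^2)$. Suppose that, for fixed $u_1<u_2<u_3$ and $H>0$,*

$$\min\{h(u_1),h(u_3)\}-h(u_2)\ge Hd-o(d).$$

*Then $t_{\rm rel}(V,x)\ge e^{Hd-o(d)}$.*

## 4 Theoretical results

### 4.1 Relaxation of the fast process

Set $\Phi(K)=0$ for $1\le K\le2$. For $K>2$, set $\Phi(K)=\sinh\omega-\omega$, where $\omega$ is the unique positive solution of

$$(1-1/K)(2+2\cosh\omega)=1+e^{-\omega}+\omega+\log(K-1).\tag{5}$$

Thus $\Phi(K)>0$ for $K>2$, and $\Phi(K)\sim\frac12\log K$ as $K\to\infty$.

**Theorem 4.1 (Gaussian targets).** *For every quadratic $V\in\mathcal F_K$ and every $x$,*

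$$t_{\rm rel}(V,x)\le C_{\alpha,a}\sqrt K\,d^{\alpha+3/2}e^{d\Phi(K)}.$$

*For each fixed $K>2$, there are quadratic $V\in\mathcal F_K$ and points $x$ with $t_{\rm rel}(V,x)\ge e^{d\Phi(K)-o(d)}$.*

For Gaussian targets, worst-case relaxation is therefore polynomial exactly when $K\le2$. On the whole class A1, this range shrinks to $K=1$.

**Theorem 4.2 (Strongly log-concave targets).** *For every $V\in\mathcal F_K$ and every $x$,*

$$t_{\rm rel}(V,x)\le C_{\alpha,a}\sqrt K\,d^{\alpha+3/2}\exp\Big(d\min\big\{300(K-1)^2,\ \tfrac12\log(1+K)\big\}\Big).$$

*There is an absolute constant $c>0$ such that, for each fixed $K>1$,*

$$\liminf_{d\to\infty}\frac1d\log\sup_{V\in\mathcal F_K,\ x}t_{\rm rel}(V,x)\ge c\min\{(K-1)^2,\log K\}.$$

The two exponents agree up to an absolute constant. By Theorem 4.1, the leading term $\frac12\log K$ for large $K$ is exact.

The obstruction also occurs on the targets for which the Itô diffusion was designed.

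**Proposition 4.3 (Student's t targets).** *Fix $K>1$ and any number of degrees of freedom for the target. There are multivariate Student's t densities $e^{-V}$, with scale matrices of condition number $K$, and points $x$ such that $t_{\rm rel}(V,x)\ge e^{cd}$ for some $c>0$ and all large $d$.*

These three results are proved in Appendix C.

### 4.2 Distance from the averaged dynamics

A small spectral gap matters only if the coupled system enters the wrong well and feels a different force there. We show that both happen from the initialisation in CDRA's Algorithm 1.

**A2.** The schedule is continuous with $\lambda_0<\lambda_\delta$. The schedule and $\alpha,\lambda_\delta,m,\Gamma$ do not depend on $d$. The initial values $X_0,Y_0\sim\mathcal N(0,I)$ and $P_0\sim\mathcal N(0,mI)$ are independent.

**Theorem 4.4.** *Assume A2 and fix $K>1$. There are constants $R,t_0,c,C>0$ and targets $\pi_d$ satisfying A1, with $M_\pi=\lambda_\delta/R^2$ and condition number at most $K$, for which the following hold.*

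*(i) Take either slow process in (1), either fast process in (2), and any sequences $\kappa_d\in(0,1)$ and $\varepsilon_d\in[e^{-cd},c]$. As $d\to\infty$,*

$$\mathbb P\big(|X^{\varepsilon_d}_{t_0}-\bar X_{t_0}|\ge c\sqrt d\big)\to1,\qquad \big\|\mathrm{Law}(X^{\varepsilon_d}_{t_0})-\mathrm{Law}(\bar X_{t_0})\big\|_{\rm TV}\to1.$$

*(ii) With Gaussian noise and the Langevin fast process, the same targets satisfy $\mathbb E|X^\varepsilon_{t_0}-\bar X_{t_0}|^2\le Cd\sqrt\varepsilon$ for all $\varepsilon\le1$.*

The proof is in Appendix D. Part (i) implies that any version of CDRA's averaging theorem for Student's t noise needs an exponentially small threshold on $\varepsilon$, even to reach error $o(\sqrt d)$. Slower annealing, momentum and the modified Itô diffusion do not remove this requirement.

## 5 Discussion

Replacing Gaussian noise by Student's t noise can change the relaxation time of the fast process from dimension-free to exponential. This happens on Gaussian targets, and on strongly log-concave targets that are arbitrarily close to isotropic.

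The results have limits. The slow posteriors occur at worst-case positions $x$. In Theorem 4.4 the sampler starts at such a position because the target is wide and off-centre relative to the initial noise. That theorem concerns continuous-time averaging at an early time, and makes no claim about the final sample. Our matching upper bounds concern the frozen process. Finally, the lower bounds apply to the two diffusions in (2). By (4), the posterior under A1 is a one-parameter mixture of log-concave laws, so a method that explores the scale separately may avoid them.

Two questions remain open here: the exact exponent on all of $\mathcal F_K$, and the relaxation time when $x$ is drawn from the diffusion path itself.

## Appendix A. Preliminaries

We use three standard facts.

**(F1)** (Brascamp and Lieb, 1976.) A density with an $M$-strongly convex potential $W$ satisfies $\operatorname{Var}f\le M^{-1}\mathbb E|\nabla f|^2$. If $\nabla W$ is also $L$-Lipschitz, then $d/L\le\operatorname{tr}\operatorname{Cov}\le d/M$. The latter follows from $d=\mathbb E\langle y-\mathbb Ey,\nabla W(y)-\nabla W(\mathbb Ey)\rangle$.

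**(F2)** (Muckenhoupt, 1972.) For positive weights $w,\tilde w$ and a function $G$ with $G(u_*)=0$,

$$\int_{u_*}^\infty G^2w\le4\sup_{v>u_*}\Big(\int_v^\infty w\int_{u_*}^v\frac1{\tilde w}\Big)\int_{u_*}^\infty (G')^2\tilde w.$$

**(F3)** (Bobkov, 1999.) A log-concave density $p$ on $\mathbb R$, with standard deviation $\sigma$ and distribution function $P$, satisfies $\min\{P,1-P\}\le C\sigma p$ for an absolute constant $C$.

We also need a trapping estimate.

**Lemma A.1.** *Let $\mathsf b$ be a $C^1$ vector field on an open subset of $\mathbb R^2$. Let $z(\cdot)$ be a trajectory converging to a linearly stable equilibrium $z_*$, and let $\mathcal K$ be a compact neighbourhood of its closure within that open set. Given $\zeta,A>0$, there are $\tau_0,\delta,c>0$ with the following property.*

*Let $Z$ be an Itô process with $|Z_0-z(0)|\le\delta$. Suppose that, until a stopping time $\vartheta$ or its exit from $\mathcal K$, its drift is within $\delta$ of $\mathsf b(Z)$ and its quadratic variation grows at rate at most $A/d$. Then, with probability at least $1-4(1+\tau)e^{-cd}$, it stays in $\mathcal K$ on $[0,\tau\wedge\vartheta]$ and within $\zeta$ of $z_*$ on $[\tau_0,\tau\wedge\vartheta]$.*

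*Proof.* Shrink $\zeta$ so that the $\zeta$-ball about $z_*$ lies in $\mathcal K$. By stability, choose $\zeta'>0$ and $\tau_0\ge1$ so that trajectories starting in the $\zeta'$-ball stay in the $\zeta/2$-ball and are in the $\zeta'/2$-ball at time $\tau_0$. We may also require $|z(\tau_0)-z_*|\le\zeta'/2$.

Cut time into windows of length $\tau_0$. By the exponential martingale inequality, the stopped martingale part of $Z$ moves by more than $\delta$ in a given window with probability at most $4e^{-cd}$. If this never happens, Grönwall's inequality keeps $Z$ within $C\delta$ of $z$ in the first window. In each later window it keeps $Z$ within $C\delta$ of the trajectory restarted from $Z$. For small $\delta$, each window therefore ends in the $\zeta'$-ball, and induction completes the proof. ∎

## Appendix B. The hidden noise scale

Put $r=y-x$, $k(u)=\beta\,\mathbb E_uQ$ and $\varphi=\log w$. Differentiating in $u$ gives

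$$h'=\frac{d-k}2,\qquad\varphi'=\frac{n-k}2.\tag{6}$$

If $V\in\mathcal F_K$, then (F1) gives $\operatorname{Var}_u|r|^2\le4\mathbb E_u|r|^2/(1+\beta)$. Hence

$$k'=k-\frac{\beta^2}2\operatorname{Var}_u|r|^2\ge k\,\frac{1-\beta}{1+\beta}.\tag{7}$$

### B.1 Proof of Lemma 3.1

Smoothness gives $e^{-V}\le(K/2\pi)^{d/2}$, so the Itô weight satisfies $U\ge K^{-1/2}$. It suffices to treat $U=1$ and prove the bound without the factor $\sqrt K$.

**Localising the scale.** We have $k\to0$ as $u\to-\infty$, and $k\ge a\beta$. Let $u_0$ be the first point at which $k=n/2$. By (7), $k(1+\beta)^2/\beta$ is non-decreasing. Thus, for $u\ge u_0$,

$$k(u)\ge\max\Big\{a\beta,\ \frac n2\,\frac{e^{u-u_0}}{(1+\beta)^2}\Big\}.$$

If $k(u)<3n/2$, this forces $u-u_0<\Lambda:=\log\big(3(1+\frac{3n}{2a})^2\big)$. By (6), $\varphi'\ge1/4$ to the left of $J=[u_0,u_0+\Lambda]$ and $\varphi'\le-1/4$ to its right.

Let $u_*\in J$ maximise $\varphi$, and let $u$ lie between $u_*$ and $u'$. On the part of the segment from $u$ to $u'$ that lies in $J$, the net rise of $\varphi$ is at most $D+\alpha\Lambda/2$. On the remainder, $\varphi$ falls at rate at least $1/4$. Therefore

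$$\frac{w(u')}{w(u)}\le Be^{-|u'-u|/4},\qquad B=e^{D+(\alpha/2+1/4)\Lambda}.\tag{8}$$

**A weighted inequality for the scale.** By (6), $k/w=n/w+2(1/w)'$. For $v>u_*$, inequality (8) then gives

$$\int_v^\infty w\int_{u_*}^v\frac kw\le(16n+8)B.$$

The same bound holds to the left of $u_*$, where the boundary term is non-positive. Applying (F2) on both sides,

$$\operatorname{Var}_wG\le4(16n+8)B\int\frac{(G')^2}k\,w.$$

**Combining the two scales.** Take $G(u)=\mathbb E_uf$, so that $G'=-\frac\beta2\operatorname{Cov}_u(f,|r|^2)$. By Cauchy–Schwarz and (F1),

$$(G')^2\le\frac{\beta k}{(1+\beta)^2}\mathbb E_u|\nabla f|^2\le\frac k4\mathbb E_u|\nabla f|^2.$$

Also $\operatorname{Var}_uf\le\mathbb E_u|\nabla f|^2$. The law of total variance yields $t_{\rm rel}\le1+(16n+8)B\le C_{\alpha,a}d^{\alpha+3/2}e^D$. ∎

### B.2 Proof of Lemma 3.2

Under (4), given $y$, the variable $\beta Q(y)$ has the $\chi^2_n$ density $q_n$. Put $\beta_2=e^{u_2}$ and use the test function $f(y)=\mathbb P(u>u_2\mid y)$. The conditional density of $u$ at $u_2$ is $p(y)=\beta_2Q\,q_n(\beta_2Q)$, and $\int p\,d\rho=w(u_2)$. Differentiation gives

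$$|\nabla f|^2\le4\beta_2\,q_n(\beta_2Q)\,p.$$

The growth assumption gives $U\le C\sqrt Q\,e^{CQ/d}$. For large $d$, the function $e^{Ct/d}q_n(t)$ is a bounded multiple of $q_n((1-2C/d)t)$. Moreover, $\sqrt t\,q_n(t)$ is bounded uniformly in $t$ and $n\ge2$. Hence

$$\int U|\nabla f|^2d\rho\le Cw(u_2).$$

The law of $\log\chi_n^2$ is log-concave with bounded variance, so (F3) gives $f(1-f)\le Cp$. Consequently

$$\operatorname{Var}_\rho f\ge\mathbb P(u>u_2)\,\mathbb P(u\le u_2)-Cw(u_2).$$

Since $\varphi'\le n/2$, we have $w\ge w(u_i)/2$ on $[u_i-1/n,u_i]$ for $i=1,3$. Both probabilities are therefore at least $e^{Hd-o(d)}w(u_2)$. One of them is at least $1/2$, which proves the lemma. ∎

## Appendix C. Relaxation of the fast process

### C.1 Proof of Theorem 4.1

Let $\mathsf L(t)=\log\frac t{1-t}$ and $T=1-1/K$. We first show that the largest gap between $\mathsf L$ and its least concave majorant on $(0,T]$ is $2\Phi(K)$. For $K\le2$ this holds because $\mathsf L$ is concave on $(0,\frac12]$.

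Let $K>2$. On $(0,\frac12)$, the function $\mathsf L(t)+\mathsf L'(t)(T-t)$ decreases strictly from $+\infty$ to $4(T-\frac12)<\mathsf L(T)$. So there is a unique $t_*<\frac12$ whose tangent passes through $(T,\mathsf L(T))$. The majorant equals $\mathsf L$ up to $t_*$ and equals this tangent afterwards. The gap is largest at $1-t_*<T$, the other point with slope $\mathsf L'(t_*)$.

Put $\omega=-\mathsf L(t_*)$. The slope is $2+2\cosh\omega$, the tangency condition is (5), and the gap is $2(\sinh\omega-\omega)$, as claimed.

**Upper bound.** After a rigid motion, the target is centred with diagonal covariance entries $c_i\in[1/K,1]$. Then

$$h=\text{const}-\frac12\sum_{i=1}^d\Big[\log(c_i+s)+\frac{x_i^2}{c_i+s}\Big]-\frac a{2s}.$$

Use the variable $z=1/(1+s)\in(0,1)$. For $c\in[0,1]$, the function $1/(c+s)=z/(1-(1-c)z)$ is convex in $z$. The terms of $h$ containing $x_i$ or $a$ are therefore concave.

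If $c_i=1$, then $-\log(c_i+s)=\log z$ is concave. Otherwise it equals $\mathsf L((1-c_i)z)$ up to a constant, and $(1-c_i)z\le T$. Thus $h$ lies below a concave function of $z$, at distance at most $d\Phi(K)$. This gives $D\le d\Phi(K)$, and Lemma 3.1 applies.

**Lower bound.** Take covariance $\operatorname{diag}(1,1/K,\dots,1/K)$ and $x=\sqrt{d\,T\,\mathsf L'(t_*)}\,e_1$. For fixed $s$ and $t=T/(1+s)$,

$$h=\text{const}+\frac d2\big[\mathsf L(t)-\mathsf L'(t_*)t\big]+O(1).$$

The bracket has equal values at $t_*$ and $T$, and is lower by $2\Phi(K)$ at $1-t_*$. Apply Lemma 3.2 at $t_*$, $1-t_*$ and a fixed $t<T$ close to $T$. Then let $t\uparrow T$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** Suppose $D>0$. In its definition we may take $u_2$ to be a local minimum of $h$. Then $k'(u_2)\le0$, so (7) gives $s_2=e^{-u_2}\le1$. It suffices to bound $h(u_3)-h(u_2)$ for $u_3>u_2$.

By (F1), $k\ge d\beta/(\beta+K)$. Using (6),

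$$h(u_3)-h(u_2)\le\frac d2\int_1^\infty\frac{K\,d\beta}{\beta(\beta+K)}=\frac d2\log(1+K).$$

This is the smaller of the two claimed bounds when $K>2$.

Now let $\eta=K-1\le1$ and $A(s)=(1+\beta)|\mathbb E_ur|$. Equation (6) and the covariance bounds in (F1) give

$$N(s):=2(1+s)^2\frac{dh}{ds}=a(1+1/s)^2+A(s)^2-d(1+s)\theta(s),\qquad\theta(s)\in[1,K].$$

We have $\mathbb E_u[\nabla V(x+r)+\beta r]=0$ and $|\nabla V(x+r)-\nabla V(x)-r|\le\eta|r|$. For $s\le1$, it follows that

$$\big|A(s)-|\nabla V(x)|\big|\le\eta\,\mathbb E_u|r|\le\eta\big(A(s)/2+\sqrt d\big).\tag{9}$$

Since $N(s_2)=0$, we have $A(s_2)\le2\sqrt d$. Inequality (9) then gives, in turn,

$$|\nabla V(x)|\le4\sqrt d,\qquad A(s)\le10\sqrt d,\qquad|A(s)-A(s_2)|\le8\eta\sqrt d.$$

Hence $A(s)^2\ge A(s_2)^2-32\eta d$. For $s<s_2$ we obtain $N(s)\ge d(s_2-s-34\eta)$, and so

$$h(u_3)-h(u_2)\le\frac d2\int_0^\infty(34\eta-v)_+\,dv=289\,d\eta^2.$$

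Lemma 3.1 completes the upper bound.

**A nearly isotropic example.** For small $\eta>0$, put $K=1+\eta$, $g=(1+\frac{26}{25}\eta)^{1/2}$ and $\varrho_0=\sqrt\eta/4$. Let $\mathsf H_c(z)=\int_0^z\min\{v,c\}\,dv$. Up to its normalising constant, define

$$V(y)=\tfrac12|y|^2+\eta d\,\mathsf H_{\varrho_0}\big(|y|/\sqrt d\big)-g\sqrt d\,y_1.\tag{10}$$

Then $V\in\mathcal F_K$, and $\nabla V(y)=Ky-g\sqrt d\,e_1$ on the *core* $|y|\le\varrho_0\sqrt d$.

Take $x=0$, and write $\varrho=|y|/\sqrt d$ and $\xi=y_1/|y|$. Under (3), the pair $(\varrho,\xi)$ has density proportional to

$$\frac{\varrho^{d-1}}{(\varrho^2+a/d)^{n/2}}\,\frac{e^{-dW(\varrho,\xi)}}{(1-\xi^2)^{3/2}},\qquad W(\varrho,\xi)=\frac{\varrho^2}2+\eta\mathsf H_{\varrho_0}(\varrho)-g\varrho\xi-\frac12\log(1-\xi^2).\tag{11}$$

Let $W(\varrho)=\min_\xi W(\varrho,\xi)$ and $b(\varrho)=1+\eta\min\{1,\varrho_0/\varrho\}$. The minimiser satisfies $\xi/(1-\xi^2)=g\varrho$, and $W'(\varrho)=b\varrho-g\xi$. Therefore

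$$\operatorname{sign}W'(\varrho)=\operatorname{sign}\big(b+b^2\varrho^2-g^2\big).\tag{12}$$

On $(0,\varrho_0]$, the expression on the right increases and vanishes at $\varrho_1=\sqrt\eta/(5K)$. Beyond $\varrho_0$ it is strictly convex. So $W$ has a local minimum at $\varrho_1$ and at most one other local minimum.

Taylor expansion gives, locally uniformly in $z$,

$$W(\sqrt\eta z)=\eta^2W_0(z)+O(\eta^3),\qquad W_0(z)=\mathsf H_{1/4}(z)-\tfrac{13}{25}z^2+\tfrac14z^4.$$

Direct evaluation shows that

$$W_0(\tfrac14)>-0.0003,\qquad W_0(\tfrac15)=-0.0004,\qquad W_0(\tfrac45)<-0.06.$$

For $\eta$ below an absolute constant $\eta_0$, the function $W$ thus has a unique global minimiser $\varrho_3>\varrho_0$. By (12), $\varrho_3^2\le g^2-1$, so $\min W=O(\eta^2)$.

**Lower bound.** For fixed $s$, Laplace's method in the same coordinates gives

$$-\frac hd=\text{const}+\min_\varrho\big[W(\varrho)+\iota(\varrho^2/s)\big]+o(1),\qquad\iota(t)=\tfrac12(t-1-\log t).$$

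At $s=\varrho_1^2$ and at $s=\varrho_3^2$, the minimum is at most $W(\varrho_1)=\eta^2W_0(\frac15)+O(\eta^3)$. At $s=\varrho_0^2$, a minimiser must have $\iota=O(\eta^2)$, and hence $\varrho/\varrho_0=1+O(\eta)$. The minimum there is $\eta^2W_0(\frac14)+O(\eta^3)$.

After decreasing $\eta_0$, Lemma 3.2 gives an exponent of at least $c\eta^2$. For a general $K\le3$, use $\eta=\min\{K-1,\eta_0\}$. For $K\ge3$, use Theorem 4.1: $\Phi$ is non-decreasing, positive and asymptotic to $\frac12\log K$, so $\Phi(K)\ge c\log K$. ∎

### C.3 Proof of Proposition 4.3

Take a centred target with diagonal scale matrix $\Sigma$. Let $\Sigma_{11}=1$, and split the other entries as evenly as possible between $\sqrt K$ and $1/\sqrt K$. Put $x=\sqrt d\,e_1$. Stirling's formula verifies the growth condition of Lemma 3.2.

The target is a mixture of the laws $\mathcal N(0,v\Sigma)$, with a positive mixing density that does not depend on $d$. For fixed $s$, Laplace's method gives $-2h/d=\text{const}+I(s)+o(1)$, where

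$$I(s)=\inf_{v\ge0}\Big[\log(v+s)+\frac1{v+s}+\frac12\log\Big(1+\frac{(K^{1/4}-K^{-1/4})^2\,vs}{(v+s)^2}\Big)\Big].$$

The first two terms sum to at least one, with equality only when $v+s=1$. Hence $I(1)=1$, $I(\frac12)>1$, and $I(s)\to1$ as $s\to0$. Apply Lemma 3.2 at $s=1$, $s=\frac12$ and a small fixed $s$. ∎

## Appendix D. Distance from the averaged dynamics

Fix $\eta=\min\{K-1,\eta_0\}$ and, from now on, write $K=1+\eta$. Take $V$ from (10) and set $V_\pi(z)=V(\sqrt{\lambda_\delta}\,z/R)$. By A2 we can take $t_0\le1$ small enough that $\lambda=\lambda_\delta$ on $[0,t_0]$ for every $\kappa<1$.

Put $x=X/R$, $r=(Y-X)/R$ and $a=\alpha(1-\lambda_\delta)/R^2$. The posterior has the form (3), and the force is $F(r)/R$, where $F(r)=nr/(a+|r|^2)$. Both equations in (1) can be written as

$$X_t=X_t^\circ+\frac1R\int_0^tj(t-t')F(r_{t'})\,dt'.\tag{13}$$

Here $X^\circ$ is the solution without force. The kernel is $j=1$ in the overdamped case and $j(t)=(1-e^{-\Gamma t/m})/\Gamma$ in the underdamped case.

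The coordinates of $X^\circ$ are independent and identically distributed. By the law of large numbers, with probability tending to one,

$$\sup_{t\le t_0}|X_t^\circ-X_0|\le C\sqrt{t_0d},\qquad\sup_{t\le t_0}|P_t^\circ|\le C\sqrt d.\tag{14}$$

The same bounds, with larger constants, hold for the forced process as long as its force is $O(\sqrt d)$.

### D.1 Proof of Theorem 4.4(i)

We choose $R$ and a tolerance $\zeta$ first, then $t_0$, and finally $c$. All coefficients are locally Lipschitz. The proof confines the solution to a compact set up to time $t_0$, with probability tending to one, so only local existence is needed.

**Step 1: the averaged force comes from the outer well.** Integration by parts gives

$$\bar F(x):=\mathbb E_{\rho_x}F(r)=-\mathbb E_{\rho_x}\nabla V(x+r).$$

If $|x|\le\delta\sqrt d$, then $|V(x+r)-V(r)-V(x)+V(0)|\le K\delta\sqrt d\,|r|$. The polar law of $r$ is thus given by (11), with $W$ perturbed by at most $K\delta\varrho$.

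The radial prefactor in (11) has integral $O(d^{\alpha/2})$ and is bounded below on compact subsets of $(0,\infty)$. The angular prefactor is absorbed by $e^{-3W}$. Moreover, $W(\varrho,\xi)$ has compact sublevel sets, grows quadratically in $\varrho$, and has a unique minimiser $(\varrho_3,\xi_3)$. Given any neighbourhood of that minimiser, the mass outside it is therefore exponentially small once $\delta$ is small. This remains true with the weight $1+\varrho$.

At the minimiser, $g\xi_3=b\varrho_3$ and $g^2=b+b^2\varrho_3^2$, where $b=b(\varrho_3)$. So $-\partial_1V/\sqrt d=g-b\varrho_3\xi_3=b/g$ there. Put $\gamma=(K-b(\varrho_3))/g>0$. For small $\delta$ and large $d$, uniformly over $|x|\le\delta\sqrt d$,

$$|\bar F(x)|\le C\sqrt d,\qquad\bar F_1(x)\le\Big(\frac Kg-\frac{3\gamma}4\Big)\sqrt d.\tag{15}$$

Require $2/R\le\delta$. For small $t_0$, (14) keeps $|\bar X_t|\le2\sqrt d$ with probability tending to one. Hence (15) applies to $\bar X$ throughout $[0,t_0]$.

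**Step 2: a planar system for the fast process.** Define

$$s=|r|^2/d,\qquad p=-\langle\nabla V(x_0),r\rangle/d.$$

For large $R$, the point $x_0$ lies in the core with probability tending to one. By A2, in probability,

$$(s_0,p_0)\to(2/R^2,K/R^2),\qquad|\nabla V(x_0)|^2/d\to G^2:=g^2+K^2/R^2.$$

Use the clock $d\tau=U\,dt/(\varepsilon R^2)$, with $U=1$ for Langevin dynamics. In this clock, $y=x+r$ has noise coefficient $\sqrt2$ and drift $-\nabla V(y)-F(r)$. For the Itô diffusion, the drift is multiplied by $1-1/n$.

Suppose that $y$ is in the core, $(s,p)$ is in a compact subset of $\{s>0\}$, and (14) holds. Then $|F|\le C\sqrt d$ and $C^{-1}\le U\le C\sqrt d$. The latter uses $|\log\pi|=O(d)$ on the core. Also

$$\nabla V(y)=\nabla V(x_0)+K(x-x_0)+Kr.$$

By Itô's formula, the drift of $(s,p)$ in the clock $\tau$ is

$$\mathsf b(s,p)=\big(2(p-Ks),\ G^2-Kp-p/s\big),\tag{16}$$

up to an error $O(\sqrt{t_0}+\varepsilon)+o(1)$. The term $\sqrt{t_0}$ comes from $x-x_0$. The term $\varepsilon$ accounts for the drift and quadratic variation of $x$, since $dt/d\tau\le C\varepsilon$. The quadratic variation of $(s,p)$ grows at rate $O(1/d)$.

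**Step 3: the planar system converges to the inner well.** The field (16) has the equilibrium $(s_R,Ks_R)$, where

$$s_R=(G^2-K)/K^2=\varrho_1^2+R^{-2}.$$

Its Jacobian there has negative trace and determinant $2K^2$, so the equilibrium is linearly stable.

For $R>1/\varrho_1$, the initial point lies in the rectangle $\{0<s\le s_R,\ 0\le p\le Ks_R\}$. This rectangle is forward invariant: the field does not point outwards on its three closed sides, and $\dot s\ge-2Ks$.

Initially $p<Ks$. While this holds, $s$ decreases and $\dot p\ge K^2(s_R-2/R^2)>0$. The trajectory therefore reaches $\{p\ge Ks\}$ in finite time. It stays there, because $\dot p-K\dot s=K^2(s_R-s)\ge0$ on the line $p=Ks$.

From then on, $s$ increases to a positive limit. The second equation in (16) shows that $p$ also converges, so the limit is the equilibrium.

**Step 4: trapping.** Choose $R$ large and $\zeta$ small so that $2/R+\sqrt{s_R+\zeta}<\varrho_0$. Take a compact neighbourhood $\mathcal K\subset\{0<s\le s_R+\zeta\}$ of the closure of the trajectory. For small $t_0$, while $(s,p)\in\mathcal K$ and (14) holds, we have $|x|\le2\sqrt d/R$. Thus $y$ is in the core and Step 2 applies.

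Apply Lemma A.1, stopping when $t=t_0$ or when (14) fails. Its drift condition holds when $t_0$ and $\varepsilon$ are small. The total fast time is at most $C\sqrt d/\varepsilon\le C\sqrt d\,e^{cd}$, so the failure probability tends to zero for small $c$.

Hence, with probability tending to one, $|F|\le C\sqrt d$ on $[0,t_0]$, and $(s,p)$ is within $\zeta$ of $(s_R,Ks_R)$ for $t\in[C\varepsilon,t_0]$. Since $g\sqrt d\,e_1=Kx_0-\nabla V(x_0)$, on the latter interval

$$\frac{F_1}{\sqrt d}=(1+o(1))\frac{p+K\langle x_0,r\rangle/d}{gs}=\frac Kg+O(\zeta+1/R)+o(1).$$

The constant in this error depends only on $\eta$. Our initial choice of $R$ and $\zeta$ can therefore ensure that

$$F_1\ge\Big(\frac Kg-\frac\gamma4\Big)\sqrt d.\tag{17}$$

**Step 5: separation.** Let $J_0=\int_0^{t_0}j>0$. By (13), (15) and (17), with probability tending to one,

$$X^\varepsilon_{t_0,1}-X^\circ_{t_0,1}\ge\frac{\sqrt d}R\Big[\Big(\frac Kg-\frac\gamma4\Big)J_0-C\varepsilon\Big],\qquad\bar X_{t_0,1}-X^\circ_{t_0,1}\le\frac{\sqrt d}R\Big(\frac Kg-\frac{3\gamma}4\Big)J_0.$$

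Take $c$ small enough that $C\varepsilon\le\gamma J_0/4$. The first coordinates then differ by at least $\gamma J_0\sqrt d/(4R)$.

The law of $X^\circ_{t_0,1}$ does not depend on $d$. A deterministic threshold on the first coordinate therefore separates the two processes with probability tending to one. This proves the total variation claim. ∎

### D.2 Proof of Theorem 4.4(ii)

With Gaussian noise, the force is $\mathsf F(x,y)=(y-x)/(1-\lambda_\delta)$. Both $\mathsf F$ and its average $\bar{\mathsf F}$ are Lipschitz, the latter by log-concavity. The fast drift is Lipschitz in $x$ and strongly dissipative in $y$. All these constants are independent of $d$, and $|\nabla V_\pi(0)|=O(\sqrt d)$. Itô's formula and Grönwall's inequality give second moments $O(d)$ and $\mathbb E|X_t-X_{t'}|^2\le Cd|t-t'|$ on $[0,t_0]$, uniformly in $\varepsilon$.

Split time into blocks of length $\Delta\le1$. On each block, let $\hat Y$ have the same starting point and noise as $Y$, with $X$ frozen at its value $x$ at the start of the block. Dissipativity gives $\mathbb E|Y_t-\hat Y_t|^2\le Cd\Delta$. For $t'>t$ in the block, it also gives

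$$\big|\mathbb E[\mathsf F(x,\hat Y_{t'})\mid x,\hat Y_t]-\bar{\mathsf F}(x)\big|\le Ce^{-c(t'-t)/\varepsilon}\big(\sqrt d+|x|+|\hat Y_t|\big).$$

The integral of $\mathsf F(x,\hat Y)-\bar{\mathsf F}(x)$ over a block, or an initial part of one, therefore has second moment at most $Cd\varepsilon\Delta$. Summing the blocks in $L^2$,

$$\mathbb E\Big|\int_0^t\big(\mathsf F(X_{t'},Y_{t'})-\bar{\mathsf F}(X_{t'})\big)dt'\Big|^2\le Cd\Big(\Delta+\frac\varepsilon\Delta\Big).$$

Take $\Delta=\sqrt\varepsilon$. Subtract the analogues of (13) for $X^\varepsilon$ and $\bar X$, and integrate by parts against the smooth kernel $j$. Grönwall's inequality gives $\mathbb E|X^\varepsilon_{t_0}-\bar X_{t_0}|^2\le Cd\sqrt\varepsilon$. ∎
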